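# EXACT BAYESIAN SPS REGIONS WITH DIMENSION-FREE ERROR BARS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian sign-perturbed sums (SPS) surrounds a kernel-based estimate with a star convex region whose probability is exact for all symmetric priors and noises. We show that the error bars read from this region can be too wide by the square root of the number of parameters, and we remove this loss. For any prescribed seminorm we construct a region that keeps exactness and star convexity under the same assumptions. When the sign perturbations are well conditioned, its radius is within a dimension-free factor of the Gaussian posterior radius. A second construction covers models with more parameters than data.

## 1. INTRODUCTION

A kernel-based estimate is usually reported with error bars, such as an interval for one prediction or a band around the whole function. Gaussian regression gives them in closed form [1], but they are only as reliable as the Gaussian model. Building on the SPS method [2], Carè, Pillonetto and Campi [3] required only that the noise and the source driving the prior have independent symmetric components. Their theorem states that the resulting region has exact probability and is star convex around the regularized least squares (ReLS) estimate.

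That theorem does not address size. Later work has given other exact regions for regularized estimates [4], and finite-sample bounds for SPS ellipsoids, most recently in ridge regression [5, 6]. These bounds concern the whole parameter vector in a Euclidean or Mahalanobis norm. With $m$ parameters, they yield error bars of at least order $\sqrt m$ standard deviations.

Two other lines of work are close to ours. For the mean of a random vector, Zinovev [7], following [8], obtains valid and asymptotically efficient balls in any seminorm. In that model a sign perturbation multiplies the estimation error by a scalar, so it contracts every seminorm. In regression it acts through a matrix, and this property is lost. For a single regression coefficient with exchangeable noise, finite-sample tests are given in [9, 10, 11]. For generic regressors they need at least twice as many equations as unknowns, and the guarantees in [10, 11] are inequalities.

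This paper strengthens the theorem of [3]. We keep its assumptions and both of its conclusions, and add a radius bound in an arbitrary seminorm. The bound has the order of the Gaussian posterior radius, and attains it asymptotically when no single equation carries much weight. We also obtain exact regions with such error bars when the parameters outnumber the data by any fixed factor.

The main device is to rank the perturbed sums in a norm that dominates the prescribed seminorm and is contracted by every perturbation in use. This adapts the extremal norms of Rota and Strang [12]. The new norm involves exponentially many matrix products, but their number enters its expectation only through a logarithm.

Section 2 sets up the problem, and Section 3 compares the Gaussian and Bayesian SPS error bars. Section 4 gives the new constructions. Section 5 examines their constants and treats three case studies.

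## 2. PROBLEM STATEMENT

The model is
$$y=\Phi\theta^0+v,\qquad \theta^0=\mu+\Sigma^{1/2}\omega ,$$
where $\Phi\in\mathbb R^{n\times m}$, $\mu$ and the invertible kernel factor $\Sigma^{1/2}$ are known. The following is assumed throughout.

**Assumption A.** The $N=n+m$ components of $v$ and $\omega$ are independent and symmetric about zero.

Fix a regularization parameter $\eta>0$ and set
$$\Omega=\begin{pmatrix}\Phi\\ \eta\Sigma^{-1/2}\end{pmatrix},\quad \bar y=\begin{pmatrix}y\\ \eta\Sigma^{-1/2}\mu\end{pmatrix},\quad H=\Omega^T\Omega,\quad U=\Omega H^{-1/2},\quad M=I-UU^T .$$
Then $U^TU=I$, and $M$ is an orthogonal projector of rank $n$. The ReLS estimate is $\hat\theta=H^{-1}\Omega^T\bar y$. We describe a candidate $\theta$ by $x=H^{1/2}(\hat\theta-\theta)$. Its residual is
$$\varepsilon(\theta)=\bar y-\Omega\theta=\hat\varepsilon+Ux,\qquad \hat\varepsilon=M\varepsilon^0,\qquad \varepsilon^0=\varepsilon(\theta^0)=\begin{pmatrix}v\\-\eta\omega\end{pmatrix}.$$

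The user chooses a nonzero seminorm $\|\cdot\|_*$. For example, $|\varphi^T\theta|$ corresponds to one prediction and $\max_i|\theta_i|$ to a band. Our problem is to find a region $\Theta(y)$ with $\mathbb P(\theta^0\in\Theta(y))=\alpha$ and with small radius
$$\operatorname{rad}\Theta=\sup_{\theta\in\Theta(y)}\|\theta-\hat\theta\|_* .$$
The empty set has radius zero.

We write $\delta=1-\alpha$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $g$ is a standard Gaussian vector of suitable dimension. Put
$$\nu(x)=\|H^{-1/2}x\|_*,\qquad s=\max_{\|x\|=1}\nu(x),\qquad w=\mathbb E\,\nu(g).$$

Bounds on expected size need a scale. We call $\varepsilon^0$ *$\sigma$-dominated* if $\mathbb Ef(\varepsilon^0_t)\le\mathbb Ef(\sigma g_1)$ for every $t$ and every convex $f$. This includes nonidentical mixtures of centered Gaussians with variances at most $\sigma^2$, hence all three examples of [3]. Coverage and star convexity never use this condition.

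## 3. GAUSSIAN REGRESSION

In the *Gaussian model*, $v\sim\mathcal N(0,\sigma^2I)$ and $\omega\sim\mathcal N(0,\sigma^2\eta^{-2}I)$, so $\varepsilon^0=\sigma g$. Let $b_\alpha$ be the $\alpha$-quantile of $\nu(g)$. The ball of radius $\sigma b_\alpha$ around $\hat\theta$ has posterior probability $\alpha$. By Anderson's inequality, no smaller ball achieves this, whatever its center. So $\sigma b_\alpha$ is our benchmark.

We use Gaussian concentration [13]: an $a$-Lipschitz function $f$ satisfies
$$\mathbb Ee^{t(f(g)-\mathbb Ef(g))}\le e^{t^2a^2/2}\quad(t\in\mathbb R),\qquad \operatorname{Var}f(g)\le a^2. \tag{1}$$

Let $z_\alpha$ be the $\alpha$-quantile of $|g_1|$. The seminorm $\nu$ is $s$-Lipschitz and dominates a linear functional of norm $s$. Hence $b_\alpha\ge w-s\sqrt{2\log(1/\alpha)}$ and $b_\alpha\ge sz_\alpha$. In particular, for $\alpha\ge1/2$,
$$w+s\sqrt{\log(1/\delta)}\le Cb_\alpha , \tag{2}$$
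where $C$ denotes a universal constant.

**Lemma 1.** *Let $\varepsilon^0$ be $\sigma$-dominated, and let $A_1,\dots,A_K\in\mathbb R^{m\times N}$ have norms at most $a$. The $q$-th largest of the numbers $\nu(A_i\varepsilon^0)$ has expectation at most $\sigma a\big(w+s\sqrt{2\log(K/q)}\big)$.*

*Proof.* Replacing one component at a time gives
$$\mathbb Ef(\varepsilon^0)\le\mathbb Ef(\sigma g)\quad\text{for every convex } f:\mathbb R^N\to\mathbb R. \tag{3}$$
Since $A_iA_i^T\preceq a^2I$, adding an independent centered Gaussian vector to $A_ig$ produces covariance $a^2I$. Jensen's inequality then gives $\mathbb E\nu(A_ig)\le aw$.

Let $X$ be the $q$-th largest value. For $t>0$, (1) and (3) give
$$qe^{t\mathbb EX}\le\sum_i\mathbb Ee^{t\nu(A_i\varepsilon^0)}\le Ke^{t\sigma aw+t^2\sigma^2a^2s^2/2}.$$
Take logarithms and optimize over $t$. □

### 3.1. The width of the Bayesian SPS bounds

Let $r>q>0$ be integers with $\alpha=1-q/r$. Let $D_0=I,D_1,\dots,D_{r-1}$ be $N\times N$ diagonal sign matrices chosen independently of $\varepsilon^0$. Define
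$$S_i(\theta)=U^TD_i\varepsilon(\theta)=e_i+Q_ix,\qquad e_i=U^TD_i\hat\varepsilon,\qquad Q_i=U^TD_iU.$$
Note that $S_0=x$ and $\|Q_i\|\le1$.

All our regions use the following *rank rule*. Scores $Z_0(\theta),\dots,Z_{r-1}(\theta)$ are sorted increasingly. Ties are broken by an independent uniform permutation $\pi$, the same for all $\theta$. The candidate is accepted if at least $q$ scores come after $Z_0$. Up to a common factor in the scores, Bayesian SPS [3] is this rule with $Z_i=\|S_i\|$ and independent uniform signs.

**Proposition 1.** *Fix the signs, and let $\kappa$ be the $q$-th largest of the numbers $\operatorname{tr}(I-Q_i^2)$, $i\ge1$. In the Gaussian model, Bayesian SPS satisfies*
$$\mathbb E\operatorname{rad}\Theta\ge\frac{\sigma s}{2}\left(\sqrt\kappa-1-\sqrt{2\log q}\right).$$

*Proof.* Take a set $\mathcal I$ of $q$ indices whose traces are at least $\kappa$. If $\|x\|<\frac12\min_{\mathcal I}\|e_i\|$, then $\|e_i+Q_ix\|>\|x\|$ for all $i\in\mathcal I$, so $x$ is accepted. Hence $\operatorname{rad}\Theta\ge\frac s2\min_{\mathcal I}\|e_i\|$.

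The covariance of $e_i$ is $\sigma^2(I-Q_i^2)$, and $\|e_i\|$ is a $\sigma$-Lipschitz function of $g$. The variance bound in (1) gives $\mathbb E\|e_i\|\ge\sigma(\sqrt\kappa-1)$. By the exponential bound, taking the minimum lowers this by at most $\sigma\sqrt{2\log q}$. □

If the $\|Q_i\|$ stay away from one, $\kappa$ has order $m$. The bar for one prediction then has half-width at least of order $\sigma s\sqrt m$, whereas the benchmark is $\sigma sz_\alpha$.

## 4. BAYESIAN SPS IN A PRESCRIBED SEMINORM

Simply taking $Z_i=\nu(S_i)$ preserves exactness [2], but does not control the radius. A direction invisible to $\nu$ can inflate $\nu(Q_ix)$ and make distant candidates acceptable. The score must therefore also measure $\nu(Q_ix)$, then $\nu(Q_jQ_ix)$, and so on. Algorithm 1 does this recursively.

**Algorithm 1**

1. Draw the signs of $D_1,\dots,D_{r-1}$ independently and uniformly.
2. Set $\mathcal Q=\{U^TD_iD_jU:0\le i<j<r\}$ and $\rho=\max_{Q\in\mathcal Q}\|Q\|\le1$.
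3. Define norms on $\mathbb R^m$ by
$$T_0(x)=s\|x\|,\qquad T_{\ell+1}(x)=(1-\rho)\nu(x)+\max_{Q\in\mathcal Q}T_\ell(Qx). \tag{4}$$
(They may be only seminorms, which is immaterial.)
4. Choose a depth $d\ge0$, which may depend on $\rho$. Apply the rank rule with $Z_i=T_d(S_i(\theta))$.

Using all pairs in step 2 keeps the index $0$ from playing a special role. Depth $d=0$ is Bayesian SPS, so parts (a) and (b) below contain Theorem 1 of [3].

**Theorem 1.** *For every $\Phi,\Sigma,\eta$, every seminorm and every depth, the region of Algorithm 1 has the following properties.*

*(a) $\mathbb P(\theta^0\in\Theta(y))=\alpha$.*

*(b) For every $y$, the region is star convex with $\hat\theta$ as a star center.*

*Now condition on signs with $\rho<1$, and take $d\ge1$ with $\rho^{d-1}\sqrt m\le1$. Let $R$ be the $q$-th largest of the numbers $T_d(e_i)/(1-\rho)$, $i\ge1$.*

*(c) For every $y$, $\operatorname{rad}\Theta\le R$. If $\varepsilon^0$ is $\sigma$-dominated, then*
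$$\mathbb ER\le\sigma\left[\frac{w}{1-\rho}+s\sqrt{2\log(1/\delta)}+\frac{6\rho\,s\sqrt{\log r}}{(1-\rho)^{3/2}}\right]. \tag{5}$$

*(d) Consider any sequence of Gaussian models and seminorms with $\alpha$ fixed, $r\to\infty$ and $\rho\sqrt{\log r}\to0$. Then $\mathbb P(R>(1+\xi)\sigma b_\alpha)\to0$ for every $\xi>0$.*

For $q=1$, (2) and (5) give
$$\mathbb E\operatorname{rad}\Theta\le C(1-\rho)^{-3/2}\,\sigma b_\alpha$$
in every dimension and every seminorm. In Proposition 1, on the other hand, $\kappa\ge(1-\rho^2)m$. For fixed $r$ and $\rho$, the gain over [3] is thus of order at least $\sqrt m$ for one prediction. For a band over all components, where $w\le s\sqrt{2\log 2m}$, it is of order at least $\sqrt{m/\log m}$.

*Proof.* Since $\nu(x)\le s\|x\|$, we have $T_1\le T_0$. The recursion (4) preserves order, so $T_{d+1}\le T_d$. Writing $T=T_d$, this reads
$$T(x)\ge(1-\rho)\nu(x)+T(Qx)\qquad\text{for all }Q\in\mathcal Q. \tag{6}$$
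Every $Q_i$ with $i\ge1$ belongs to $\mathcal Q$, because $D_0=I$.

*(a)* We use the symmetrization of [2, 3], allowing for the dependence of $T$ on the signs. Let $D$ be a further independent uniform sign matrix. Put $D_i'=D_iD$ for $0\le i<r$, and $u=D\varepsilon^0$. The $D_i'$ are independent and uniform. By Assumption A, $u$ is independent of them.

Now $S_i(\theta^0)=U^TD_i'u$ and $D_iD_j=D_i'D_j'$. Permuting the $D_i'$ leaves $\mathcal Q$, and hence $T$, unchanged. The scores at $\theta^0$ are therefore exchangeable. After tie-breaking, the rank of $Z_0$ is uniform on $\{1,\dots,r\}$, which gives (a).

*(b)* For $t\in[0,1]$ and $i\ge1$, the triangle inequality and (6) give
$$\begin{aligned}T(e_i+tQ_ix)-T(tx)&\ge T(e_i+Q_ix)-(1-t)T(Q_ix)-tT(x)\\&\ge T(e_i+Q_ix)-T(x).\end{aligned}$$
So any score that comes after $Z_0$ at $x$ also does so at $tx$, ties included.

*(c)* If $x$ is accepted, then $T(x)\le T(e_i+Q_ix)\le T(e_i)+T(Q_ix)$ for at least $q$ indices $i\ge1$. For these indices, (6) gives $(1-\rho)\nu(x)\le T(e_i)$. Thus $\operatorname{rad}\Theta\le R$. This step is a matrix counterpart of the threshold in [7].

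Unrolling (4) shows that $T(e_i)/(1-\rho)\le\nu(e_i)+\Delta$, where
$$\Delta=\sum_{\ell=1}^{d-1}\ \max_{i\ge1,\ P\in\mathcal Q^\ell}\nu(Pe_i)+\frac{s\rho^d}{1-\rho}\max_{i\ge1}\|e_i\| .$$
Here $\mathcal Q^\ell$ is the set of products of $\ell$ members of $\mathcal Q$.

The $\ell$-th maximum involves at most $r^{3\ell}$ matrices $PU^TD_iM$, each of norm at most $\rho^\ell$. By Lemma 1, its expectation is at most $\sigma\rho^\ell(w+s\sqrt{6\ell\log r})$. The Cauchy–Schwarz inequality gives
$$\sum_{\ell\ge1}\rho^\ell\sqrt\ell\le\rho(1-\rho)^{-3/2}.$$
For the last term of $\Delta$, Lemma 1 in the Euclidean norm and the choice of $d$ give
$$\rho^d\,\mathbb E\max_i\|e_i\|\le\sigma\rho^d\left(\sqrt m+\sqrt{2\log r}\right)\le\sigma\rho\left(1+\sqrt{2\log r}\right)\le3\sigma\rho\sqrt{\log r}.$$
Since $\sqrt6+3<6$, we obtain
$$\mathbb E\Delta\le\sigma\rho\left[\frac w{1-\rho}+\frac{6s\sqrt{\log r}}{(1-\rho)^{3/2}}\right]. \tag{7}$$
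By Lemma 1, the $q$-th largest $\nu(e_i)$ has expectation at most $\sigma(w+s\sqrt{2\log(1/\delta)})$. Adding (7) proves (5).

*(d)* Put $f_i=U^TD_i\varepsilon^0$, so that $e_i=f_i-Q_iU^T\varepsilon^0$. Let $X$ be the $q$-th largest $\nu(f_i)$, $i\ge1$. Then
$$R\le X+\max_{i\ge1}\nu(Q_iU^T\varepsilon^0)+\Delta .$$
For fixed $\alpha$, both $w$ and $s$ are $O(b_\alpha)$. By Lemma 1 and (7), the last two terms have expectation $o(\sigma b_\alpha)$. It therefore suffices to prove the claim for $X$.

Each $f_i$ is $\mathcal N(0,\sigma^2I)$. The S-inequality [14] says that dilating a closed symmetric convex set by a factor at least one gives it at least the Gaussian measure of the equally dilated strip of the same initial measure. Hence
$$\mathbb P\big(\nu(f_i)>(1+\xi)\sigma b_\alpha\big)\le\mathbb P\big(|g_1|>(1+\xi)z_\alpha\big)=:\delta'<\delta .$$

For two jointly Gaussian vectors, the correlation between square integrable functions of each is at most their largest canonical correlation [15]. For $f_i$ and $f_j$, this is $\|U^TD_iD_jU\|\le\rho$. The number of indices with $\nu(f_i)>(1+\xi)\sigma b_\alpha$ thus has mean at most $\delta'r$ and variance at most $r+\rho r^2$. By Chebyshev's inequality, it is less than $q=\delta r$ with probability tending to one. □

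### 4.1. Models with more parameters than data

If $m>n$, every sign pattern has a side with fewer than $m$ rows, and so $\rho=1$. Bounded regions can still be obtained when $q>1$. Put $F_i=MD_iU$, so that $F_i^TF_i=I-Q_i^2$. For subsets $\mathcal I\subseteq\{1,\dots,r-1\}$ of size $q$, define
$$G_{\mathcal I}=\frac1q\sum_{i\in\mathcal I}F_i^TF_i,\qquad\gamma=\min_{\mathcal I}\lambda_{\min}(G_{\mathcal I})\ \ge\ 1-\rho^2 .$$

We now require only $\gamma>0$. Bayesian SPS itself needs this to be bounded, apart from ties; compare [16]. Indeed, suppose $F_ix=0$ for all $i\in\mathcal I$. Along the line spanned by $x$ we then have $\|MD_i\varepsilon(\theta)\|\le\|\hat\varepsilon\|$, which is equivalent to $\|S_i\|\ge\|S_0\|$.

Algorithm 2 refits the model to each perturbed residual, in the spirit of [17]. Its cost is designed to detect errors that are large in $\nu$.

**Algorithm 2**

1. Take sign matrices $D_0=I,\dots,D_{r-1}$ that form a group and have $\gamma>0$. Choose $\zeta\in(0,1)$.
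2. Define
$$\Psi(u)=\max_{\mathcal I,\ i\in\mathcal I,\ 0\le j<r}\nu(G_{\mathcal I}^{-1}F_i^TD_ju),\qquad \psi=\mathbb E\Psi(Mg),\qquad c=2\psi+\frac{2s}\gamma\sqrt{2\log(1/\zeta)}.$$
3. Set $L(u)=\max\{c\|u\|/\sqrt n,\ \Psi(u)\}$ and $V(u)=\min_{x'}L(u+Ux')$.
4. Apply the rank rule with $Z_i=-V(D_i\varepsilon(\theta))$.

**Theorem 2.** *The region of Algorithm 2 has the following properties.*

*(a) $\mathbb P(\theta^0\in\Theta(y))=\alpha$. For every $y$ and every minimizer $\tilde\theta$ of $L(\varepsilon(\theta))$, the set $\Theta(y)\cup\{\tilde\theta\}$ is star convex around $\tilde\theta$.*

*(b) If $\Psi(\hat\varepsilon)\le c\|\hat\varepsilon\|/\sqrt n$, one can take $\tilde\theta=\hat\theta$, and $\Theta(y)$ is contained in the Bayesian SPS region with the same signs and $\pi$. In the Gaussian model, this event has probability at least $1-\zeta-e^{-0.3n}$.*

*(c) For every $y$, $\operatorname{rad}\Theta\le L(\hat\varepsilon)+\Psi(\hat\varepsilon)$. If $\varepsilon^0$ is $\sigma$-dominated, then $\mathbb E\operatorname{rad}\Theta\le2\sigma c$. Moreover,*
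$$\psi\le\gamma^{-1}\left(w+s\sqrt{2(q+1)\log r}\right). \tag{8}$$
*If $\nu$ is the largest absolute value of $K$ linear functionals, then also*
$$\psi\le4s\gamma^{-3/2}\sqrt{\log(2Kr^2)}. \tag{9}$$

*Proof.* *(a)* Replacing $\varepsilon^0$ by $D_j\varepsilon^0$ preserves its law. It also permutes the scores at $\theta^0$, putting $Z_j$ in position $0$. All indices therefore have the same rank distribution, which must be uniform.

The value $V(\varepsilon(\theta))=L(\varepsilon(\tilde\theta))$ does not depend on $\theta$. Hence $Z_0-Z_i$ is convex in $\theta$. Since $L$ is invariant under the group,
$$V(D_i\varepsilon(\tilde\theta))\le L(D_i\varepsilon(\tilde\theta))=L(\varepsilon(\tilde\theta)),$$
so $Z_0-Z_i\le0$ at $\tilde\theta$. If this function is nonpositive, or negative, at $\theta$, the same holds on the segment $(\tilde\theta,\theta]$.

*(b)* For all $u$ we have $V(u)\ge c\|Mu\|/\sqrt n$. On the stated event $L(\hat\varepsilon)=c\|\hat\varepsilon\|/\sqrt n$, so $\hat\theta$ is a minimizer.

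On the same event, $Z_i\ge Z_0$ implies $\|MD_i\varepsilon(\theta)\|\le\|\hat\varepsilon\|$, that is, $\|S_i\|\ge\|S_0\|$. The implication also holds with strict inequalities, which proves the inclusion.

Finally, $\mathbb P(\Psi(Mg)>c/2)\le\zeta$ by (1). The Chernoff bound for $\chi^2_n$ gives $\mathbb P(\|Mg\|<\sqrt n/2)\le e^{-0.3n}$.

*(c)* If $\theta$ is accepted, there is a set $\mathcal I$ with $V(D_i\varepsilon(\theta))\le L(\hat\varepsilon)$ for all $i\in\mathcal I$. Since $F_i^TD_iU=F_i^TF_i$,
$$x=\frac1q\sum_{i\in\mathcal I}G_{\mathcal I}^{-1}F_i^TD_i\big(\varepsilon(\theta)-\hat\varepsilon\big).$$
Since $F_i^TU=0$, we also have $\nu(G_{\mathcal I}^{-1}F_i^Tu)\le V(u)$ for all $u$ and $i\in\mathcal I$. These two facts give $\nu(x)\le L(\hat\varepsilon)+\Psi(\hat\varepsilon)$. By (3), the expectation of this bound is at most $\sigma(c+2\psi)\le2\sigma c$.

The definition of $\Psi$ involves at most $r^{q+1}$ matrices, each of norm at most $1/\gamma$. Lemma 1 gives (8).

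For (9), let $a$ represent one of the functionals, so $\|a\|\le s$. Expand $G_{\mathcal I}^{-1}=\sum_{\ell\ge0}(I-G_{\mathcal I})^\ell$. The vector $(I-G_{\mathcal I})^\ell a$ is the average of
$$a_{\mathbf i}=Q_{i_\ell}^2\cdots Q_{i_1}^2a,\qquad \mathbf i\in\mathcal I^\ell .$$
For any vector $u$, the average of $\|Q_i^2u\|^2$ over $\mathcal I$ is at most $u^T(I-G_{\mathcal I})u\le(1-\gamma)\|u\|^2$. Hence the average of $\|a_{\mathbf i}\|$ is at most $st^\ell$, where $t=\sqrt{1-\gamma}$. It follows that
$$|a^TG_{\mathcal I}^{-1}u|\le s\sum_{\ell\ge0}t^\ell\max_{\mathbf i}\frac{|a_{\mathbf i}^Tu|}{\|a_{\mathbf i}\|}.$$
The maximum may be taken over all $\mathbf i\in\{1,\dots,r-1\}^\ell$ with $a_{\mathbf i}\ne0$, so it does not depend on $\mathcal I$.

Take $u=F_i^TD_jMg$ and maximize also over $a$, $i$ and $j$. The $\ell$-th maximum then involves at most $Kr^{\ell+2}$ centered Gaussian variables of variance at most one. Its expectation is at most $\sqrt{2(\ell+1)\log(2Kr^2)}$. Now (9) follows from
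$$\sum_{\ell\ge0} t^\ell\sqrt{\ell+1}\le(1-t)^{-3/2}\le(2/\gamma)^{3/2}.\qquad□$$

## 5. THE DESIGN CONSTANTS AND THREE CASE STUDIES

We first give a condition on $\Omega$ alone under which Algorithm 2 has a good group. Partition the rows into $J$ blocks; single rows are allowed. Let $\gamma_k$ be the minimum of $\|Mu\|^2$ over unit vectors supported on at most $k$ blocks. Equivalently, it is the largest number such that deleting any $k$ blocks of $\Omega$ leaves a Gram matrix $\succeq\gamma_kH$.

**Proposition 2.** *There is a universal integer $C_0\ge1$ with the following property. Let $\delta\le1/2$, let $p$ be the smallest even integer with $2^{-p}\le\delta/4$, and put $k=2C_0p$. If $\gamma_k>0$, there is a group of size $1/\delta\le r\le(2J)^{2p}$ such that $\gamma\ge\gamma_k^2/72$ whenever $q\ge\delta r/2$.*

If $\delta r$ is not an integer, draw $q$ independently of the data from the two adjacent integers, with mean $\delta r$. The level is then exactly $1-\delta$.

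*Proof.* Since $MU=0$ and $\gamma_k>0$, we have $J>k$. We use the standard polynomial construction of signs with limited independence. Take distinct points $\xi_1,\dots,\xi_J$ in a field of characteristic two with fewer than $2J$ elements. For each polynomial $f$ of degree less than $2p$, give block $t$ the sign $a_t=(-1)^{\operatorname{Tr}f(\xi_t)}$.

The resulting patterns form a group. By interpolation, a uniform element $D$ has $2p$-wise independent uniform signs. Hence $2^{2p}\le r\le(2J)^{2p}$.

Fix a unit vector $u$ with block parts $u_t$. Let $\tau^2$ be the sum of all but the $k-1$ largest $\|u_t\|^2$. We claim that
$$\mathbb P(\|MDu\|<\gamma_k/6)\le2^{-p}. \tag{10}$$
If $\tau\le\sqrt{\gamma_k}/3$, then for every $D$,
$$\|MDu\|\ge\sqrt{\gamma_k(1-\tau^2)}-\tau\ge\sqrt{\gamma_k}/2 .$$

So assume $\tau>\sqrt{\gamma_k}/3$. Let $W$ be the Gram matrix of the vectors $Mu_t$, so that $\|MDu\|^2=a^TWa$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and let $E_j$ be the sum of its principal minors of order $j$. Then $E_{k-1}>0$.

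The squared distance of $Mu_t$ from the span of any $k-1$ of the other vectors is at least $\gamma_k\|u_t\|^2$. Writing each Gram determinant as a smaller one times a squared distance gives
$$kE_k\ge\gamma_k\tau^2E_{k-1}.$$
Put $\Lambda=\sum_{i>k/2}\lambda_i$. Every set of $k$ eigenvalue indices contains at least $k/2$ indices above $k/2$. Hence $(k/2)E_k\le\Lambda E_{k-1}$, an inequality familiar from column subset selection [18]. Therefore $\Lambda\ge\gamma_k\tau^2/2$.

Cap the eigenvalues of $W$ at $2\Lambda/k$ to obtain $W'\preceq W$. Either the first $k/2$ eigenvalues all reach the cap, or the remaining ones are unchanged. In both cases $\operatorname{tr}W'\ge\Lambda$. Consequently,
$$\|W'\|\le\frac2k\operatorname{tr}W',\qquad \|W'\|_F^2\le\frac2k(\operatorname{tr}W')^2 .$$

For independent signs, the Hanson–Wright inequality [19] in moment form reads
$$\big(\mathbb E|a^TW'a-\operatorname{tr}W'|^p\big)^{1/p}\le C\big(\sqrt p\,\|W'\|_F+p\|W'\|\big).$$
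Since $p$ is even, this moment is the same under $2p$-wise independence. For $C_0$ large enough, the right side is at most $\operatorname{tr}W'/4$. By Markov's inequality, outside an event of probability $2^{-p}$,
$$a^TWa\ge\Lambda/2\ge\gamma_k^2/36 .$$
This proves (10).

Apply (10) to $u=Ux$ with $\|x\|=1$. At most $\delta r/4\le q/2$ group elements are exceptional, so $x^TG_{\mathcal I}x\ge\gamma_k^2/72$ for every $\mathcal I$. □

With single rows as blocks and $\alpha,\zeta$ fixed, Theorem 2 and Proposition 2 give $K$ simultaneous bars of expected half-width $O(\sigma s\gamma_k^{-3}\sqrt{\log(KN)})$ for every design with $\gamma_k>0$. Some design factor of this kind is unavoidable.

**Proposition 3.** *Take single rows as blocks. Suppose $2^k\delta\le1/8$ and $0<\gamma_k<1$. There is a linear functional with $s=1$ for which the following holds. Every procedure of level at least $\alpha$ under Assumption A gives, in the Gaussian model, a bar of half-width at least $\sigma\big(\frac14\sqrt{1/\gamma_k-1}-2\big)$ with probability at least $1/2$.*

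*Proof.* Let $u$ attain the minimum defining $\gamma_k$. Put $a=U^Tu/\|U^Tu\|$ and $t=1/(4\sqrt{\gamma_k})$, and consider the functional $a^Tx$. The law $\varepsilon^0=\sigma(g+tDu)$, with $D$ a uniform sign matrix, satisfies Assumption A.

Condition on $Du=u$, an event of probability at least $2^{-k}$. The region then misses $\theta^0$ with probability at most $1/8$. Also, at $\theta^0$,
$$a^Tx\ge\sigma\left(t\sqrt{1-\gamma_k}-2\right) \tag{11}$$
except with probability $0.023$.

The data are a function of $M\varepsilon^0$, because
$$y-\Phi\mu=BM\varepsilon^0,\qquad B=(I,\ -\Phi\Sigma^{1/2}/\eta),\qquad B\Omega=0 .$$
Their conditional law is thus within total variation distance $t\|Mu\|/\sqrt{2\pi}<0.1$ of their law in the Gaussian model. In that model, the region therefore contains a point satisfying (11) with probability above $3/4$. Conditioning on $Du=-u$ gives the same statement for $-a$. Both events occur with probability at least $1/2$. □

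**First case study: many data.** Let $h$ be the largest squared row norm of $U$. The matrix Rademacher inequality [20] gives $\mathbb P(\|Q\|\ge t)\le2me^{-t^2/(2h)}$ for each $Q\in\mathcal Q$. Hence, with probability at least $1-\zeta$,
$$\rho\le\sqrt{2h\log(mr^2/\zeta)} .$$
If $h\log(2m)\to0$ and $r\to\infty$ slowly enough, Theorem 1(d) applies. Exactness for all symmetric laws then costs asymptotically nothing in radius, whatever the seminorm.

The next two cases use the following fact [21]. An $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ has all its singular values within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$. The statements hold with probability tending to one as $n\to\infty$.

**Second case study: comparable dimensions.** Let $\Phi$ have independent $\mathcal N(0,1)$ entries, with $n\ge3m$ and $r$ fixed. Suppose $\eta^2\|\Sigma^{-1}\|\le\beta n$ for a constant $\beta$. The random walk kernel of [3] has $\|\Sigma^{-1}\|\le4$.

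Each $D_iD_j$ with $i\ne j$ splits the data rows into two parts of at least $0.45n$ rows. Each part has Gram matrix $\succeq0.002nI$, while $H\preceq(3+\beta)nI$. The matrices $I\pm Q$ are twice the Gram matrices of the two parts of $U$, so
$$1-\rho\ge\frac{0.004}{3+\beta}.$$
Theorem 1 gives expected radius $O(\sigma b_\alpha)$ in every seminorm.

**Third case study: more parameters than data.** Let $\Phi$ have independent $\mathcal N(0,1/n)$ entries, with $\Sigma=I$, $\eta=1$ and $m\le\beta n$ for an arbitrary constant $\beta$. Fix $\alpha\ge1/2$, take $k$ from Proposition 2, and use $J=\lceil200k(1+\beta)\rceil$ blocks of nearly equal size.

For large $n$, any $k$ blocks contain at most $n/100$ rows. Let $u=(u',u'')$ be supported on them, split into its data and prior parts. The singular value bounds give
$$\|Bu\|^2\ge\|u'\|^2+0.85^2\|u''\|^2-0.5\|u'\|\|u''\|\ge0.4\|u\|^2 ,$$
simultaneously for the boundedly many choices of blocks. They also give $\|B\|^2\le1+(2+\sqrt\beta)^2$.

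Since $\|Mu\|\ge\|Bu\|/\|B\|$, the constant $\gamma_k$ is bounded below. By Proposition 2, both $r$ and $1/\gamma$ are bounded. Theorem 2 gives expected radius $O(\sigma b_\alpha)$ in every seminorm, with a constant depending only on $\alpha,\beta,\zeta$.

For comparison, fewer than $q$ indices $i\ge1$ can have $\operatorname{tr}(I-Q_i^2)<\gamma m$. As $q\le r/2$, this gives $\kappa\ge\gamma m$. By Proposition 1, Bayesian SPS with the same signs has bars at least of order $\sigma s\sqrt m$.

## 6. CONCLUSIONS

The exactness and star convexity of Bayesian SPS are compatible with error bars of the same order as those of Gaussian regression, in any prescribed seminorm.

Some limitations remain. Evaluating $T_d$ involves up to $(r^2/2)^d$ matrix products. For fixed $r$ and $\rho$ this is polynomial in $m$, but the exponent can be large. Algorithm 2 is expensive for large $q$, and its star center is guaranteed to be the ReLS estimate only on the event in Theorem 2(b). The best dependence of the radius on the design is open, and $\eta$ has been fixed in advance, as in [3].
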